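\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\TT}{\mathcal T}
\newcommand{\MM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\ii}{\mathbf i}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\ov}{ov}

\title{A critical value for the invariance principle\\ on unordered random trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
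We study independent identically distributed rooted trees with at most $m$
offspring per vertex and no order among siblings. A discrepancy in generation
$k$ costs $z^k$, with $0<z<1/m$, and the distance between two trees is the least
total cost over all orderings. We prove that there is a critical value $z_c(m)$:
the empirical mean distance satisfies the invariance principle for every law if
$z<z_c(m)$, and fails to satisfy it for some law if $z>z_c(m)$. Ordered trees
have no such transition. We show that $m^{-3/2}<z_c(m)<0.993/m$ for every
$m\ge2$, and that $z_c(m)=m^{-3/2+o(1)}$ as $m\to\infty$. Thus for unordered
trees the condition $z<m^{-3/2}$ of Balding, Ferrari, Fraiman and Sued can be
relaxed for each $m$, but its exponent is asymptotically the right one.
\end{abstract}

\section{Introduction}
\label{s1}

In many populations of trees, such as cell lineages or systems of blood vessels,
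the offspring of a vertex come in no natural order. Two such trees are compared
by first matching their branches as well as possible. We ask whether this
matching affects the limit theorems on which tests for samples of trees rely.

Balding, Ferrari, Fraiman and Sued (2009) work with ordered trees, that is, with
rooted subtrees of the full $m$-ary tree. Their distance adds a weight $z^k$ for
each vertex of generation $k$ that belongs to just one of the two trees. Let
$g(y)$ be the expected distance from $y$ to a random tree, and $g_n(y)$ the
corresponding average over a sample of size $n$. They construct a majorizing
measure when $z<m^{-3/2}$, deduce that $\sqrt n(g_n-g)$ converges to a Gaussian
process, and base a Kolmogorov--Smirnov-type test on this fact. Busch et al.\
(2009) apply the test to protein families.

The distance is finite for all $z<1/m$. For ordered trees the stronger
restriction comes only from the proof: the distance is affine in each tree, and
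an elementary argument, recalled in Section~\ref{s2}, covers the whole range.
When the distance is minimized over the orderings of siblings that argument is
lost, while the majorizing measure survives. One may then wonder whether
$m^{-3/2}$ has a meaning for unordered trees.

We prove that it has. For each $m\ge2$ there is a number $z_c(m)$ such that the
invariance principle for unordered trees holds for every law when $z<z_c(m)$,
and fails for some law when $z_c(m)<z<1/m$. It satisfies
\[
m^{-3/2}<z_c(m)<\frac{0.993}{m},
\qquad\hbox{and}\qquad
z_c(m)\le m^{-3/2}e^{5\sqrt{\log m\log\log m}}\ \hbox{ for large }m .
\]
Beyond these upper bounds the failure is by a power of $n$. If $z=m^{-1-\beta}$
with $0<\beta<1/2$ fixed, the exponent of the worst rate of convergence of
$\max_y|g_n(y)-g(y)|$ tends to $\beta$ as $m\to\infty$. The laws that show this
are specially constructed. We do not compute $z_c(m)$ exactly, and we do not
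decide the case $z=z_c(m)$.

Distances obtained by matching branches are used by Feragen et al.\ (2013), Wang
(2021) and Chuang and Jegelka (2022). Ours is a weighted and unordered form of
the edit distance of Selkow (1977). Balding et al.\ ask whether their results
carry over to edit distances, and we answer for this one. The general theorems
that we know for processes of distances, such as those in Jain and Marcus
(1975), Ledoux and Talagrand (1991) and Dubey, Chen and M\"uller (2024), impose
an entropy or majorizing measure condition on the metric space. In our space the
majorizing measure condition fails as soon as $z\ge m^{-3/2}$. We know of no
earlier result for unordered trees in that range, positive or negative.

To go beyond $m^{-3/2}$ we bound the information needed to describe a random
tree. If its subtrees are strongly dependent, they can be described jointly at a
reduced cost. If they are weakly dependent, the errors in their descriptions
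average out in spite of the matching. The decomposition that separates the two
cases is in the spirit of Austin (2018), who writes a measure on a product space
as a mixture of mostly concentrated measures, at a cost controlled by its total
correlation.

For the negative results we read the distance as the value of a game against
nature (Papadimitriou, 1985): a player permutes the offspring, and then chance
picks one of them. In this game one can run the sumcheck protocol of Lund,
Fortnow, Karloff and Nisan (1992), and the decoding of Reed--Muller codes along
lines (see Yekhanin, 2012). One tree then stores a long message, each bit of
which has a large effect on its distance to a suitable second tree. Codes were
used by Khot and Naor (2006) for a related purpose, to show that quotients of
the Hamming cube may be far from $L_1$.

Section~\ref{s2} describes the space. The invariance principle is proved in
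Section~\ref{s3}. In Section~\ref{s4} we simulate marked trees by unmarked ones,
and Section~\ref{s5} uses marks to build the examples. The main theorems are in
Section~\ref{s6} and their consequences for tests in Section~\ref{s7}.

\section{A metric space of unordered trees}
\label{s2}

Fix $m\ge2$ and let $A=\{1,\dots,m\}$. The \emph{vertices} are the elements of
the set $V$ of finite words on $A$. The root is the empty word $\varnothing$,
and the \emph{generation} of $v$ is its length $|v|$. A \emph{tree} is a map
$x:V\to\{0,1\}$ with $x(va)\le x(v)$ for all $v\in V$ and $a\in A$; we identify
it with the set where it equals $1$. The set $\TT$ of trees is compact in the
product topology. The empty tree is denoted by $\zero$, and the subtree of $x$
at $r\in V$ is $x_r(v)=x(rv)$.

Let $G$ be the compact group of automorphisms of the rooted tree $V$, and $G_b$
the group of automorphisms of its generations $0,\dots,b$. As $m!\le m^{m-1}$,
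\begin{equation}\label{group}
|G_b|=(m!)^{(m^b-1)/(m-1)}\le m^{m^b}.
\end{equation}
Throughout, $0<z<1/m$, $\theta=mz$ and $D=1/(1-\theta)$. Define
\begin{equation}\label{dist}
d_z(x,y)=\min_{\sigma\in G}\sum_{v\in V}z^{|v|}\,|x(\sigma v)-y(v)|\ \le\ D .
\end{equation}
The sum with $\sigma$ the identity is the \emph{ordered distance} of Balding et
al., up to a factor $z$, because they count generations from $1$. The function
$d_z$ is continuous and induces a distance on the compact space $\TT/G$ of
\emph{unordered trees}. For finite trees it is the least cost of turning one
unordered tree into the other, when inserting or deleting a leaf in generation
$k$ costs $z^k$. For each $b\ge1$,
\begin{equation}\label{rec}
d_z(x,y)=\min_{\sigma\in G_b}\Bigl[\sum_{|v|<b}z^{|v|}|x(\sigma v)-y(v)|
+z^b\sum_{r\in A^b}d_z(x_{\sigma r},y_r)\Bigr].
\end{equation}

\paragraph{Random trees}
Every law on $\TT/G$ is the image of a law on $\TT$, so we work on $\TT$. Given
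independent trees $T_1,T_2,\dots$ with law $\nu$, put
\[
g(y)=\E\,d_z(T_1,y),\qquad g_n(y)=\frac1n\sum_{l=1}^nd_z(T_l,y),\qquad
W_n=\sqrt n\,(g_n-g).
\]
The functions $g_n$ and $g$ are $1$-Lipschitz on a compact space. Hence
$\max_y|g_n(y)-g(y)|\to0$ almost surely, for every $z$ and $\nu$.

\begin{definition}
The invariance principle \emph{holds at $z$} if, for every law $\nu$ on $\TT$,
the process $W_n$ converges weakly in $C(\TT)$ to a centered Gaussian process
$W$.
\end{definition}

\paragraph{Ordered trees}
With the ordered distance in place of $d_z$ one has
\[
W_n(y)=\sum_vz^{|v|}(1-2y(v))\,\frac1{\sqrt n}\sum_{l=1}^n
\bigl(T_l(v)-\E T_l(v)\bigr).
\]
The terms with $|v|\ge k$ add up to a process whose expected sup norm is at most
$D\theta^k/2$, uniformly in $n$. The finite-dimensional central limit theorem
therefore gives the invariance principle for all $z<1/m$.

\paragraph{Majorizing measures}
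The majorizing measure condition asks for a probability $\mu$ such that
\begin{equation}\label{mm}
\lim_{\delta\to0}\,\sup_{y}\int_0^\delta
\bigl[-\log\mu\{x:d_z(x,y)<u\}\bigr]^{1/2}du=0 .
\end{equation}
Since $d_z$ is bounded by the ordered distance, the measure of Balding et al.\
satisfies \eqref{mm} when $z<m^{-3/2}$. Passing to the quotient does not enlarge
this range.

\begin{lemma}\label{nomm}
If $z\ge m^{-3/2}$, no probability satisfies \eqref{mm}.
\end{lemma}

\begin{proof}
Take a list of $S=16m^2$ trees at mutual distances at least $\delta_0>0$. Let
$K=m^k$, and consider the $S^K$ trees that contain all $v$ with $|v|<k$ and
whose subtrees at $A^k$ come from the list. If two of them, $x$ and $y$, are at
distance less than $\delta_0\theta^k/2$, then by \eqref{rec} some $\sigma\in G_k$
has $x_{\sigma r}=y_r$ for more than half of the words $r\in A^k$. Given $x$,
this leaves at most $m^K2^KS^{K/2}=(S/2)^K$ choices of $y$. So there are $2^K$
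disjoint balls of radius $\delta=\delta_0\theta^k/4$. One of them has measure at
most $2^{-K}$, and at its center the integral in \eqref{mm} is at least
$\frac14\delta_0\sqrt{\log2}\,(\theta\sqrt m)^k$. This does not tend to zero.
\end{proof}

\section{Invariance principle}
\label{s3}

We replace the geometry of $d_z$ by that of the functions $d_z(\cdot,y)$ in
$L^2$, and use the following criterion.

\begin{thm}[Koltchinskii and Pollard; see van der Vaart and Wellner (1996),
Theorem 2.5.2]\label{kp}
Let $\mathcal F$ be a uniformly bounded class of measurable functions, separable
for the sup norm. Suppose that there are $C$ and $0<p<2$ such that, for each
$0<\eps\le1$ and each finitely supported probability $\mu$, the class is covered
by $\exp(C\eps^{-p})$ balls of radius $\eps$ in $L^2(\mu)$. Then, for every law,
the empirical process indexed by $\mathcal F$ converges weakly in
$\ell^\infty(\mathcal F)$ to a tight centered Gaussian process.
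\end{thm}

All auxiliary random variables in this section take finitely many values. We
write $H$ for entropy, $I$ for mutual information and $\KL$ for relative
entropy, with natural logarithms.

\paragraph{Weak dependence}
The \emph{total correlation} of a random vector $Z=(Z_r)$ is
$\TC(Z)=\sum_rH(Z_r)-H(Z)\ge0$. The conditional version $\TC(Z\mid M)$ is
defined with conditional entropies. For $c>0$ we call $Z$
\emph{$c$-independent} if, for all sets $E_r$,
\begin{equation}\label{cind}
\P(Z_r\in E_r\hbox{ for all }r)^{1+c}\le\prod_r\P(Z_r\in E_r).
\end{equation}
This property passes to every vector of the form $(f_r(Z_r))$.

\begin{lemma}\label{mix}
For each $Z$ and $c>0$ there is a random variable $M$, jointly distributed with
$Z$, such that $I(Z;M)\le\TC(Z)/c$ and $Z$ is $c$-independent conditionally on
each value of $M$.
\end{lemma}

\begin{proof}
For a probability $Q$ on the range of $Z$, with marginals $Q_r$, let
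$J(Q)=(1+c)H(Q)-\sum_rH(Q_r)$. Write the law $P$ of $Z$ as a finite mixture
$\sum_i\pi_iP^i$, with $\pi_i>0$, for which $\sum_i\pi_iJ(P^i)$ is largest. This
is possible because the graph of $J$ has a compact convex hull. Let $M$ be the
index of the component. The inequality $\sum_i\pi_iJ(P^i)\ge J(P)$ says that
\[
(1+c)I(Z;M)\le\sum_rI(Z_r;M)=I(Z;M)+\TC(Z)-\TC(Z\mid M),
\]
which gives the first assertion.

Let $Q$ be a component, $E=\prod_rE_r$ a set with $Q(E)>0$, and
$Q'=Q(\cdot\mid E)$. For small $t>0$, $Q^t=(Q-tQ')/(1-t)$ is a probability. By
maximality $J(Q)\ge tJ(Q')+(1-t)J(Q^t)$. The entropy of a mixture exceeds the
average entropy of its components by their average relative entropy with respect
to the mixture. Hence
\[
(1+c)\bigl[t\KL(Q'\|Q)+(1-t)\KL(Q^t\|Q)\bigr]\ge t\sum_r\KL(Q'_r\|Q_r).
\]
Here $\KL(Q^t\|Q)=O(t^2)$, $\KL(Q'\|Q)=-\log Q(E)$ and
$\KL(Q'_r\|Q_r)\ge-\log Q_r(E_r)$. Divide by $t$ and let $t\to0$ to obtain
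\eqref{cind}.
\end{proof}

\paragraph{Concentration of the best matching}
Given $b$, put $B=m^b$ and $q=\sqrt B$. For $b\ge4$ we have $q\ge4$ and
$B^{1/q}\le2$; also $B^{1/q}\to1$ as $b\to\infty$. A \emph{matching function} is
a function of arrays $w=(w(r,r'):r,r'\in A^b)$ of the form
\[
\Phi(w)=\min_{\sigma\in G_b}\Bigl[k_\sigma+\frac1B\sum_rw(r,\sigma r)\Bigr],
\]
with real constants $k_\sigma$. It satisfies
\begin{equation}\label{lip}
|\Phi(w)-\Phi(w')|\le\frac1B\sum_r\max_{r'}|w(r,r')-w'(r,r')| .
\end{equation}
The point of the next lemma is that $c$ does not depend on $b$.

\begin{lemma}\label{conc}
There are $c>0$ and $b_1\ge4$, depending only on $m$, with the following
property. Let $b\ge b_1$, let $\Phi$ be a matching function, and let $w$ be a
random array whose vector of rows $(w(r,\cdot))_r$ is $c$-independent. Then for
some number $t$,
\[
\E|\Phi(w)-t|^q\le10^{-q}\sum_{r,r'}\E|w(r,r')|^q .
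\]
\end{lemma}

\begin{proof}
Let $L=900$. Choose $b_0$, and then $c\in(0,1/3]$, so that
\begin{equation}\label{choice}
m^{-b_0}\log m\le\frac1{8L^4},\qquad c\,m^{b_0}\log(2L^2+1)\le\frac1{8L^4}.
\end{equation}
Let $b>b_0$. By scaling we may assume $\sum_{r,r'}\E|w(r,r')|^q=1$. Obtain $w'$
by moving each entry of $w$ to a closest point of $L^{-1}\Z\cap[-L,L]$, with a
fixed rule for ties.

We first compare $\Phi(w)$ with $\Phi(w')$. Let $h_r=\max_{r'}|w(r,r')|$, and
let $h^{(1)}\ge h^{(2)}$ be the two largest of these numbers. By \eqref{lip},
\[
|\Phi(w)-\Phi(w')|\le\frac1L+\frac{h^{(1)}}B+h^{(2)}\one\{h^{(2)}>L\}.
\]
We have $\|h^{(1)}\|_q\le1$. Markov's inequality and \eqref{cind}, applied to
each pair of rows, give $\P(h^{(2)}>u)\le B^2u^{-3q/2}$ for $u\ge1$.
Integrating, $\E[(h^{(2)})^q;\,h^{(2)}>L]\le3B^2L^{-q/2}$. Thus
\begin{equation}\label{c1}
\|\Phi(w)-\Phi(w')\|_q\le\frac1L+\frac1B+\frac{(3B^2)^{1/q}}{\sqrt L}.
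\end{equation}

Next write $\Phi=\min_\pi\Phi_\pi$, where $\pi$ runs over $G_{b-b_0}$ and
$\Phi_\pi$ is the minimum over those $\sigma$ that extend $\pi$. Let
$\P^\otimes$ be the product of the laws of the rows of $w'$, let $t_\pi$ be the
mean of $\Phi_\pi$ under $\P^\otimes$, and let
$E_\pi=\{|\Phi_\pi-t_\pi|>1/L\}$. Changing one row of $w'$ changes $\Phi_\pi$ by
at most $2L/B$. The bounded differences inequality (McDiarmid, 1989) gives
$\P^\otimes(E_\pi)\le2e^{-B/(2L^4)}$.

The function $\Phi_\pi$ involves only $m^{b_0}$ entries of each row. Fixing the
values of these entries splits $E_\pi$ into at most $K=(2L^2+1)^{m^{b_0}B}$
disjoint product sets. Apply \eqref{cind} to each of them, and then H\"older's
inequality:
\[
\P(w'\in E_\pi)\le K^{c/(1+c)}\,\P^\otimes(E_\pi)^{1/(1+c)}
\le2K^ce^{-3B/(8L^4)}.
\]
By \eqref{group} and \eqref{choice}, both $K^c$ and $|G_{b-b_0}|$ are at most
$e^{B/(8L^4)}$. Put $t=\min_\pi t_\pi$. Then $|\Phi(w')-t|\le1/L$ outside an
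event of probability at most $2e^{-B/(8L^4)}$, and $|\Phi(w')-t|\le2L$ always.
So
\begin{equation}\label{c2}
\|\Phi(w')-t\|_q\le\frac1L+4L\,e^{-\sqrt B/(8L^4)}.
\end{equation}
As $b\to\infty$, the sum of the bounds \eqref{c1} and \eqref{c2} tends to
$2/L+L^{-1/2}<1/10$.
\end{proof}

\paragraph{Descriptions of a tree}
Take $c$ and $b\ge b_1$ as in Lemma~\ref{conc}. An \emph{$\eps$-description} of
a random tree $Y$ is a random function $Z:\TT\to\R$, jointly distributed with
$Y$ and taking finitely many values, such that
\[
\|d_z(x,Y)-Z(x)\|_q\le\eps\qquad\hbox{for every }x\in\TT .
\]
Let $R_Y(\eps)$ be the infimum of $I(Y;Z)$ over all $\eps$-descriptions. This
rate-distortion function is nonincreasing and vanishes for $\eps\ge D$.

\begin{lemma}\label{step}
Suppose that $Y(v)$ is deterministic for $|v|<b$, and put $a=\theta^bB^{1/q}$.
Then for all $\eps>0$,
\[
R_Y(a\eps)+c\,R_Y(2a\eps)\le
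\sum_{r\in A^b}\bigl[R_{Y_r}(\eps)+c\,R_{Y_r}(4\eps)\bigr].
\]
\end{lemma}

\begin{proof}
For each $r$ take an $\eps$-description $Z_r$ and a $4\eps$-description $C_r$ of
$Y_r$. Draw all of them independently given $Y$, each from its conditional law
given $Y_r$. Let $Z=(Z_r)$.

By \eqref{rec}, $d_z(x,Y)$ is $\theta^b$ times the value of a deterministic
matching function $\Phi_x$ at the array $(d_z(x_{r'},Y_r))_{r,r'}$. Define
$\widehat Z(x)=\theta^b\Phi_x\bigl((Z_r(x_{r'}))_{r,r'}\bigr)$. By \eqref{lip},
$\widehat Z$ is an $a\eps$-description of $Y$. Since
$H(Z\mid Y)=\sum_rH(Z_r\mid Y_r)$,
\begin{equation}\label{first}
R_Y(a\eps)\le I(Y;Z)=\sum_rI(Y_r;Z_r)-\TC(Z).
\end{equation}

We now build a second description, which is cheap when $\TC(Z)$ is small. Draw
$C'_r$ from the conditional law of $C_r$ given $Z_r$, independently for
different $r$ given $(Y,Z)$. The pairs $(Z_r,C'_r)$ and $(Z_r,C_r)$ have the
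same law. Therefore $\|Z_r(x)-C'_r(x)\|_q\le5\eps$ for all $x$, and $C'=(C'_r)$
satisfies
\[
I(Z;C')\le\sum_rI(Z_r;C'_r)\le\sum_rI(Y_r;C_r).
\]
The first of these inequalities also gives
\begin{align*}
\TC(Z\mid C')&\le\sum_rH(Z_r\mid C'_r)-H(Z\mid C')\\
&=\TC(Z)-\sum_rI(Z_r;C'_r)+I(Z;C')\ \le\ \TC(Z).
\end{align*}
Apply Lemma~\ref{mix} to the law of $Z$ given each value of $C'$. We obtain $M$,
independent of $Y$ given $(Z,C')$, such that $I(Z;M\mid C')\le\TC(Z)/c$ and $Z$
is $c$-independent given $(C',M)$.

Fix $x$ and condition on $(C',M)$. The array
$w(r,r')=Z_r(x_{r'})-C'_r(x_{r'})$ has $c$-independent rows. Moreover
$\theta^{-b}\widehat Z(x)$ is a matching function of $w$, because the terms in
$C'$ can be absorbed in the constants $k_\sigma$. Let $\widetilde Z(x)$ be
$\theta^b$ times the number given by Lemma~\ref{conc}. Averaging over $(C',M)$,
\[
\|\widehat Z(x)-\widetilde Z(x)\|_q\le\tfrac1{10}\,\theta^bB^{2/q}\,5\eps
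\le a\eps .
\]
So $\widetilde Z$ is a $2a\eps$-description of $Y$. It is a function of
$(C',M)$, and this pair is independent of $Y$ given $Z$. Hence
\begin{equation}\label{second}
R_Y(2a\eps)\le I(Z;C',M)\le\sum_rI(Y_r;C_r)+\TC(Z)/c .
\end{equation}
Add $c$ times \eqref{second} to \eqref{first}. The total correlation cancels,
and it remains to take the infimum over the $Z_r$ and $C_r$.
\end{proof}

\begin{thm}\label{clt}
For every $m\ge2$ there is $z_0\in(m^{-3/2},1/m)$ such that the invariance
principle holds at every $z\le z_0$.
\end{thm}

\begin{proof}
For $1<p\le2$ put
\[
\rho=B\,(\theta^bB^{1/q})^p\,\frac{1+c\,4^{-p}}{1+c\,2^{-p}} .
\]
At $z=m^{-3/2}$ and $p=2$ this equals $B^{2/q}(1+c/16)/(1+c/4)$, which is less
than $1$ for large $b$. Fix such a $b\ge b_1$. By continuity there are $p<2$ and
$z_0\in(m^{-3/2},1/m)$ for which $\rho<1$. The same then holds for all
$z\le z_0$; fix such a $z$.

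Let $\Psi(Y)=\int_0^\infty R_Y(\eps)\eps^{p-1}d\eps$. If $Y$ is as in
Lemma~\ref{step}, integration gives $\Psi(Y)\le\rho\max_r\Psi(Y_r)$. For general
$Y$, let $Y^-$ be its restriction to $\{|v|<b\}$, so that $H(Y^-)\le B$. We may
choose an $\eps$-description separately for each value of $Y^-$, and
$I(Y;Z)\le H(Y^-)+I(Y;Z\mid Y^-)$. Thus $R_Y$ exceeds the average of the
conditional rate-distortion functions by at most $B\one\{\eps<D\}$.

Let $\Psi_k$ be the supremum of $\Psi(Y)$ over random trees contained in
$\{|v|<kb\}$. We have $\Psi_0=0$, and we have just shown that
$\Psi_{k+1}\le BD^p+\rho\Psi_k$. So the sequence $\Psi_k$ is bounded. Since
$R_Y$ is nonincreasing, there is a constant $C$ such that
\begin{equation}\label{rd}
R_Y(\eps)\le C\eps^{-p}
\end{equation}
whenever $Y$ takes values in a finite set of finite trees.

Let $\mu$ be a finitely supported probability on $\TT$. Let $y_1,\dots,y_K$ be
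finite trees such that the functions $d_z(\cdot,y_i)$ are more than $4\eps$
apart in $L^2(\mu)$, and let $Y$ be uniform on them. If $Z$ is an
$\eps$-description of $Y$, then
$\E\|Z-d_z(\cdot,Y)\|_{L^2(\mu)}^2\le\eps^2$. With probability at least $3/4$
this norm is at most $2\eps$, and then the function $d_z(\cdot,y_i)$ closest to
$Z$ identifies $Y$. Fano's inequality gives $I(Y;Z)\ge\frac34\log K-\log2$. By
\eqref{rd}, $\log K\le\frac43(C\eps^{-p}+\log2)$.

Finite trees are dense, so a maximal family of this kind gives a cover of
$\{d_z(\cdot,y):y\in\TT\}$ by closed balls of radius $4\eps$. Hence
Theorem~\ref{kp} applies. The convergence takes place in $C(\TT)$, a closed
subspace of $\ell^\infty(\TT)$ that contains every $W_n$.
\end{proof}

\section{Marked trees}
\label{s4}

The best matching in \eqref{dist} changes with $z$, so it is not evident that
the invariance principle at one value of $z$ implies it at smaller values. We
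prove this by showing that a slight increase of $z$ leaves room to simulate
marks on the vertices.

Let $\MM$ be a finite set of marks and $\kappa:\MM\times\MM\to\R$ a table of
costs. For \emph{markings} $\xi,\eta\in\MM^V$ define
\[
\Delta_z(\xi,\eta)=\min_{\sigma\in G}\sum_vz^{|v|}\,
\kappa\bigl(\xi(\sigma v),\eta(v)\bigr).
\]

\begin{lemma}\label{sim}
Let $0<\zeta<z<1/m$. There are continuous maps $\sX,\sY:\MM^V\to\TT$, a constant
$\lambda>0$ and a function $\chi$ such that, for all $\xi$ and $\eta$,
\[
d_z(\sX(\xi),\sY(\eta))-d_z(\sX(\xi),\zero)
=\lambda\,\Delta_\zeta(\xi,\eta)+\chi(\eta).
\]
\end{lemma}

\begin{proof}
Define the weight and the overlap by
\[
\wt(x)=\sum_vz^{|v|}x(v),\qquad
\ov(x,y)=\max_{\sigma\in G}\sum_vz^{|v|}x(\sigma v)y(v).
\]
Then $d_z(x,y)-d_z(x,\zero)=\wt(y)-2\ov(x,y)$. It suffices to arrange that
$\ov(\sX(\xi),\sY(\eta))$ is a constant minus a positive multiple of
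$\Delta_\zeta(\xi,\eta)$.

\smallskip\noindent\emph{Ordered pairs.}
Choose $\ell\ge3$ with $2Dz^\ell\le z^2$. Let $K$ be the tree formed by the word
$21$ and the proper prefixes of the words $1\cdots1$ and $2\cdots2$ of length
$\ell$. Given trees $x$ and $x'$, let $\langle x,x'\rangle$ be $K$ together with
a copy of $x$ rooted at $1\cdots1$ and a copy of $x'$ rooted at $2\cdots2$. We
claim that
\begin{equation}\label{pair}
\ov(\langle x,x'\rangle,\langle y,y'\rangle)
=\wt(K)+z^\ell\bigl[\ov(x,y)+\ov(x',y')\bigr].
\end{equation}
The right side is attained by an automorphism fixing generation $\ell$, and it
is an upper bound for those with $\sigma(1)\ne2$ and $\sigma(2)\ne1$. In $K$ the
vertex $1$ has one offspring and the vertex $2$ has two. So any other $\sigma$
loses a vertex of generation $2$, and gives at most
$\wt(K)-z^2+2Dz^\ell\le\wt(K)$. This proves \eqref{pair}.

\smallskip\noindent\emph{Tables.}
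The weights of trees fill an interval. Indeed, take an integer $Q\ge1/z$ and
$k_0$ with $m^{k_0}\ge2Q$. For any digits $e_k\in\{0,\dots,Q\}$, some tree
contains all $v$ with $|v|<k_0$ and has $Q+e_k$ vertices in each generation
$k\ge k_0$. By the greedy expansion, the sums $\sum_{k\ge k_0}e_kz^k$ cover
$[0,z^{k_0}]$. Let $w_0$ be an interior point of the set of weights.

Now let $\kappa'$ be any table on a finite set $\MM'$. Nesting pairs $e$ times,
with $2^e\ge|\MM'|$, we get tuples with a slot for each element of $\MM'$; spare
slots are left empty. By \eqref{pair}, the overlap of two tuples is a constant
plus $z^{e\ell}$ times the sum of the overlaps in the slots. Let $S'_j$ have the
full tree in slot $j$ and $\zero$ in the others. For $u>0$ small, let $S_i^u$
have a tree of weight $w_0-uz^{-e\ell}\kappa'(i,j)$ in each slot $j$. Then there
are constants $o_0$ and $u_0>0$ such that
\begin{equation}\label{table}
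\ov(S_i^u,S'_j)=o_0-u\,\kappa'(i,j),\qquad i,j\in\MM',\quad0<u\le u_0 .
\end{equation}

\smallskip\noindent\emph{Blocks.}
Since $\zeta<z$, there is $b$ with $\zeta^b\le z^{b+\ell}$. When $|v|$ is a
positive multiple of $b$, let $\xi'(v)\in\MM'=\MM^b$ list the marks of the
ancestors of $v$ that are $1,\dots,b$ generations above it. Define $\eta'$ in
the same way, and put
$\kappa'(i,j)=\sum_{h=1}^b(m\zeta)^{-h}\kappa(i_h,j_h)$. A vertex has $m^h$
descendants $h$ generations below it, so
\[
\Delta_\zeta(\xi,\eta)=\min_{\sigma\in G}\sum_{k\ge1}\zeta^{kb}
\sum_{|v|=kb}\kappa'\bigl(\xi'(\sigma v),\eta'(v)\bigr).
\]
Let $u_k=u_0(\zeta^b/z^{b+\ell})^k\le u_0$. For $|v|=kb$, $k\ge0$, let $X^v$ and
$Y^v$ be the trees that contain all words of length less than $b$ and whose
subtrees at $r\in A^b$ are, respectively,
\[
\bigl\langle S^{u_{k+1}}_{\xi'(vr)},\,X^{vr}\bigr\rangle
\qquad\hbox{and}\qquad
\bigl\langle S'_{\eta'(vr)},\,Y^{vr}\bigr\rangle .
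\]
This recursion determines each vertex from finitely many marks. So
$\sX(\xi)=X^\varnothing$ and $\sY(\eta)=Y^\varnothing$ are well defined and
continuous. By \eqref{pair} and \eqref{table} there is a constant $o_1$ such
that, for $|v|=|v'|=kb$,
\[
\ov(X^{v'},Y^v)=o_1+z^{b+\ell}\max_{\sigma\in G_b}\sum_{r\in A^b}
\Bigl[\ov(X^{v'\sigma(r)},Y^{vr})
-u_{k+1}\kappa'\bigl(\xi'(v'\sigma(r)),\eta'(vr)\bigr)\Bigr].
\]
After $k$ iterations the remaining overlaps contribute at most
$D(m^bz^{b+\ell})^k$, which tends to $0$. As $z^{k(b+\ell)}u_k=u_0\zeta^{kb}$,
we obtain $\ov(\sX(\xi),\sY(\eta))=o_2-u_0\Delta_\zeta(\xi,\eta)$ for a constant
$o_2$.
\end{proof}

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ markings, and let $W_n$ be the process of the
sample $T_l=\sX(\xi_l)$ for the distance $d_z$. Centering removes $\chi$, and
Lemma~\ref{sim} becomes
\begin{equation}\label{transfer}
\frac\lambda{\sqrt n}\sum_{l=1}^n
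\bigl[\Delta_\zeta(\xi_l,\eta)-\E\Delta_\zeta(\xi_l,\eta)\bigr]
=W_n(\sY(\eta))-W_n(\zero).
\end{equation}

\begin{lemma}\label{mono}
If the invariance principle holds at $z$, it holds at every $\zeta\in(0,z)$.
\end{lemma}

\begin{proof}
Take $\MM=\{0,1\}$ and $\kappa(i,j)=|i-j|$, so that $\Delta_\zeta=d_\zeta$ on
$\TT$. By \eqref{transfer}, the process of any sample for $d_\zeta$ is the image
of a process for $d_z$ under a fixed bounded linear map of $C(\TT)$.
\end{proof}

\section{Examples}
\label{s5}

We now construct laws with slow convergence. The building block turns a claim
about one letter of a word into claims about the letters of its encoding. It
does so in such a way that one false claim produces many. Write
$[N]=\{1,\dots,N\}$.

\begin{definition}\label{scheme}
Let $b\ge1$, $N\ge2$ and $1\le s\le m^b$ be integers. Consider a finite alphabet
$\Sigma\supset\{0,1\}$, an encoding $u\mapsto\hat u$ from $\Sigma^N$ to
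$\Sigma^{A^b}$ and, for $i\in[N]$ and $a\in\Sigma$, maps
$\psi_i:A^b\times A^b\to\Sigma\cup\{*\}$ and sets
$F_{i,a}\subset A^b\times A^b$. Given $u,i,a$, call $\sigma\in G_b$
\emph{admissible} if $(r,\sigma r)\in F_{i,a}$ for all $r\in A^b$, and call $r$
an \emph{error} of $\sigma$ if $\psi_i(r,\sigma r)\notin\{\hat u_r,*\}$. These
data form a \emph{checking scheme} with parameters $(b,N,s)$ if, for all $u,i,a$:
\begin{itemize}
\item[(a)] when $u_i=a$, some admissible $\sigma$ has no error;
\item[(b)] when $u_i\ne a$, every admissible $\sigma$ has at least $s$ errors.
\end{itemize}
\end{definition}

The symbol $*$ means that nothing is claimed.

\begin{lemma}\label{slow}
Suppose that a checking scheme with parameters $(b,N,s)$ exists, and that
\[
\alpha(z):=\frac{-\log(sz^b)}{\log N}<\alpha<\frac12 .
\]
Then for some law $\nu$ on $\TT$, with the distance $d_z$,
\begin{equation}\label{div}
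n^\alpha\max_{y\in\TT}|g_n(y)-g(y)|\longrightarrow\infty\qquad\hbox{a.s.}
\end{equation}
In particular the invariance principle fails at each $z<1/m$ with
$sz^b\sqrt N>1$.
\end{lemma}

\begin{proof}
Choose $\zeta<z$ with $\alpha(\zeta)<\alpha$, and let $\gamma=s\zeta^b<1$. We
first construct one finite table $\kappa\ge0$ and, for all $k\ge1$,
$\ii=(i_1,\dots,i_k)\in[N]^k$ and $U:[N]^k\to\{0,1\}$, markings $\xi_\ii$ and
$\eta_U$ such that
\begin{equation}\label{shatter}
\Delta_\zeta(\xi_\ii,\eta_U)=0\ \hbox{ if }U(\ii)=1,\qquad
\Delta_\zeta(\xi_\ii,\eta_U)\ge\gamma^k\ \hbox{ if }U(\ii)=0 .
\end{equation}

\smallskip\noindent\emph{The markings.}
A word of length $jb$, $0\le j\le k$, is made of $j$ blocks in $A^b$; we say that
it has level $j$. For $v$ of level $j$ define $U_v:[N]^{k-j}\to\Sigma$ by
$U_\varnothing=U$ and
\[
U_{vr}(\mathbf j)=\hat u_r,\qquad
\hbox{where }u=U_v(\cdot,\mathbf j)\in\Sigma^N .
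\]
At level $k$, $U_v$ is a single letter. Each pair of words of equal level makes
a \emph{claim}. The pair of roots claims $1$, and a pair $(vr,v'r')$ of level
$j\ge1$ claims $\psi_{i_j}(r,r')$. The claim of a pair $(v,v')$ of level $j$ is
\emph{false} if it is neither $*$ nor $U_v(i_{j+1},\dots,i_k)$.

A pair $(vr,v'r')$ of level $j\in\{1,\dots,k\}$ has cost $s$ in two cases: if
$(v,v')$ claims some $a\ne*$ and $(r,r')\notin F_{i_j,a}$; or if $j=k$ and its
own claim is false. All other pairs of vertices have cost $0$.

These costs can be read from marks. At level $j\in\{1,\dots,k\}$, let
$\xi_\ii(v')$ record the last two blocks of $v'$ and the indices $i_{j-1},i_j$.
Let $\eta_U(v)$ record the last two blocks of $v$ and, if $j=k$, the letter
$U_v$. When $j=1$ only one block and one index are recorded. The remaining
vertices get a blank mark. The cost of $(v,v')$ is then
$\kappa(\xi_\ii(v'),\eta_U(v))$, for a finite table $\kappa$ that does not
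depend on $k$, $\ii$ or $U$.

Let $\sigma\in G$, let $v$ have level $j<k$, and put
$u=U_v(\cdot,i_{j+2},\dots,i_k)$ and $i=i_{j+1}$. Define $\sigma_v\in G_b$ by
$\sigma(vr)=\sigma(v)\sigma_v(r)$. The claim of $(v,\sigma v)$ is false when it
is neither $*$ nor $u_i$. The claim of $(vr,\sigma(vr))$ is false exactly when
$r$ is an error of $\sigma_v$.

If $U(\ii)=1$, choose each $\sigma_v$ by (a), with $a=u_i$. No claim is false and
the total cost is $0$. If $U(\ii)=0$, the claim at the root is false. For any
$\sigma$ we show, by downward induction on $j$, that if $(v,\sigma v)$ has level
$j$ and a false claim, then $v$ and its descendants contribute at least
$s^{k-j}\zeta^{kb}$ to the sum defining $\Delta_\zeta$. This is clear for $j=k$.
Let $j<k$. If $\sigma_v$ is admissible for the claim, (b) gives $s$ false claims
at level $j+1$, and the induction hypothesis applies. If it is not admissible,
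some vertex of level $j+1$ contributes
$s\zeta^{(j+1)b}\ge s\zeta^{(j+1)b}\gamma^{k-j-1}=s^{k-j}\zeta^{kb}$. The case
$j=0$ completes the proof of \eqref{shatter}.

\smallskip\noindent\emph{The law.}
Let $K_1,K_2,\dots$ be i.i.d.\ with $\P(K_l=k)=1/(k(k+1))$. Given these
variables, let all the $\ii_l$ and $\ii'_l$ be independent and uniform on
$[N]^{K_l}$. Put
\[
\Lambda_n=\sup_\eta\Bigl|\frac1n\sum_{l=1}^n\Delta_\zeta(\xi_{\ii_l},\eta)
-\E\Delta_\zeta(\xi_{\ii_1},\eta)\Bigr| .
\]
Let $k$ be the least integer with $N^k\ge2n$, and let $U$ be the indicator of
$\{\ii_l:l\le n,\ K_l=k\}$ in $[N]^k$. The sequences $(\ii_l)$ and $(\ii'_l)$
have the same law, so
\[
2\,\E\Lambda_n\ge\frac1n\sum_{l=1}^n
\E\bigl[\Delta_\zeta(\xi_{\ii'_l},\eta_U)-\Delta_\zeta(\xi_{\ii_l},\eta_U)\bigr].
\]
Condition on $(K_l)$. If $K_l\ne k$, then $\ii_l$ and $\ii'_l$ are independent
of $U$, and the $l$-th term has mean zero. If $K_l=k$, then $U(\ii_l)=1$, while
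$U(\ii'_l)=0$ with probability at least $1/2$. By \eqref{shatter},
\[
\E\Lambda_n\ge\frac{\gamma^k}{4k(k+1)}
\ge c_1\frac{n^{-\alpha(\zeta)}}{\log^2n},\qquad n\ge2,
\]
for some $c_1>0$. Take $\sX$ from Lemma~\ref{sim} and let
$T_l=\sX(\xi_{\ii_l})$. By \eqref{transfer},
$\max_y|g_n(y)-g(y)|\ge\lambda\Lambda_n/2$. Changing one $T_l$ changes this
maximum by at most $D/n$. By the bounded differences inequality, it deviates
from its mean by more than $D\sqrt{(\log n)/n}$ with probability at most
$2n^{-2}$. Since $\alpha(\zeta)<\alpha<1/2$, the Borel--Cantelli lemma gives
\eqref{div}.
\end{proof}

\paragraph{Polynomials of degree one}
Our first scheme is one round of the sumcheck protocol. The matching of the
first six generations announces a polynomial, and the next two generations pick
a point at which to test it.

\begin{lemma}\label{ex1}
For every $m\ge2$ there is a checking scheme with parameters $(8,2,m^8-m^6)$.
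\end{lemma}

\begin{proof}
Identify $A$ with $\Z/m\Z$. Let $\Sigma=\F$ be a prime field with
$m^2\le|\F|\le2m^2$, and regard $A^2$ as a subset of $\F$. As $|\F|^2\le m^6$,
there is a map $\omega\mapsto P^\omega$ from $A^6$ onto the polynomials over
$\F$ of degree at most one. For $u\in\F^2$, let $P_u$ be the polynomial of this
kind with $P_u(1)=u_1$ and $P_u(2)=u_2$. Write $r\in A^8$ as
$(r_-,r_+)\in A^6\times A^2$, and set
\[
\hat u_r=P_u(r_+),\qquad\psi_i(r,r')=P^{r'_--r_-}(r_+),\qquad
F_{i,a}=\{(r,r'):P^{r'_--r_-}(i)=a\}.
\]
If $u_i=a$, choose $\omega$ with $P^\omega=P_u$. The translation by $(\omega,0)$
belongs to $G_8$, is admissible, and has no error.

Let $u_i\ne a$ and let $\sigma$ be admissible. Since $\sigma$ is an
automorphism, $\omega=(\sigma r)_--r_-$ depends only on $r_-$. We have
$P^\omega(i)=a\ne P_u(i)$, so the two polynomials agree at no more than one
point. Each of the $m^6$ words $r_-$ thus gives at least $m^2-1$ errors.
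\end{proof}

\paragraph{Reed--Muller codes}
When $m$ is large one generation suffices, and both $N$ and $s$ can be close to
$m$. The value of a polynomial at a point is recovered by adding its other
values on a line, and the partial sums are written along a cycle of $\sigma$.
Representing a path by one cycle among fixed points is the device of Valiant
(1979).

\begin{lemma}\label{ex2}
Let $f\ge3$ be a prime power and $h\ge2$, with $f^{h+1}\le m$. There is a
checking scheme with $b=1$, $N\ge(f/h)^h$ and $s\ge f^{h-1}$. Consequently, for
all large $m$ there is a checking scheme with $b=1$ and
\begin{equation}\label{Ns}
\min(N,s)\ge m\,e^{-3\sqrt{\log m\log\log m}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma=\F$ be the field with $f$ elements, and regard $\F^h\times\F$ as a
subset of $A$. The polynomials in $h$ variables of total degree at most $f-2$
form a space of functions on $\F^h$ of dimension
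$N=\binom{f-2+h}{h}\ge(f/h)^h$. So there are points $p_1,\dots,p_N$ such that,
for each $u\in\F^N$, exactly one of these polynomials, $P_u$, has $P_u(p_i)=u_i$
for all $i$. Put $\hat u_{(p,t)}=P_u(p)$, and $\hat u_r=0$ for the other
$r\in A$.

Fix $i$. The $s=(f^h-1)/(f-1)$ lines through $p_i$ meet only at $p_i$. On each
of them list the other points as $l_1,\dots,l_{f-1}$, and put $l_f=l_1$. Since
$\sum_{t\in\F}t^j=0$ for $0\le j\le f-2$, the sum of $P_u$ over a line
vanishes, that is,
\begin{equation}\label{line}
P_u(l_1)+\dots+P_u(l_{f-1})=-u_i .
\end{equation}
Let $F_{i,a}$ consist of the following pairs:
\begin{itemize}
\item the pairs $(r,r)$, except when $r=(l_1,-a)$ for one of the lines;
\item the pairs $((l_j,t),(l_{j+1},t'))$, for each line, $1\le j\le f-1$ and
$t,t'\in\F$.
\end{itemize}
On a pair of the second kind let $\psi_i=t-t'$ if $j<f-1$, and $\psi_i=t$ if
$j=f-1$. On all other pairs let $\psi_i=*$.

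If $u_i=a$, put $t_j=P_u(l_j)+\dots+P_u(l_{f-1})$ on each line, so that
$t_1=-a$. Let $\sigma$ permute $(l_1,t_1),\dots,(l_{f-1},t_{f-1})$ cyclically on
each line, and fix the rest of $A$. It is admissible and has no error.

Let $u_i\ne a$, let $\sigma$ be admissible, and take one line. With $t_1=-a$,
the element $(l_1,t_1)$ is not fixed, so it goes to some $(l_2,t_2)$. By
injectivity this element is not fixed either. Continuing, we get elements
$(l_j,t_j)$, $1\le j\le f-1$, none of them fixed. The corresponding values of
$\psi_i$ add up to $t_1=-a$. By \eqref{line}, one of these elements is an error.
So there is an error on each of the $s$ lines.

For \eqref{Ns}, take $h=\lceil\sqrt{\log m/\log\log m}\,\rceil$, and let $f$ be
the largest power of $2$ with $f^{h+1}\le m$. Then $f\ge m^{1/(h+1)}/2$, and
both $\log N$ and $\log s$ are at least
\[
\log m-\frac{2\log m}{h+1}-h\log(2h)
=\log m-\bigl(\tfrac52+o(1)\bigr)\sqrt{\log m\log\log m}.\qedhere
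\]
\end{proof}

\section{The critical value}
\label{s6}

\begin{thm}\label{main}
For each $m\ge2$ there is $z_c(m)$ with the following properties. If
$0<z<z_c(m)$, then for every law $\nu$ the process $W_n$ converges weakly in
$C(\TT)$ to a centered Gaussian process. If $z_c(m)<z<1/m$, then for some law it
does not. Moreover
\begin{equation}\label{b1}
m^{-3/2}<z_c(m)\le\frac{(8/9)^{1/16}}m<\frac{0.993}m ,
\end{equation}
and for all sufficiently large $m$,
\begin{equation}\label{b2}
z_c(m)\le m^{-3/2}\,e^{5\sqrt{\log m\log\log m}} .
\end{equation}
If $z<1/m$ exceeds $(8/9)^{1/16}/m$, or if $m$ is large and $z<1/m$ exceeds the
right side of \eqref{b2}, then $\max_y|W_n(y)|\to\infty$ almost surely for some
law.
\end{thm}

\begin{proof}
Let $z_c(m)$ be the supremum of the values of $z$ at which the invariance
principle holds. Lemma~\ref{mono} gives the first two assertions, and
Theorem~\ref{clt} gives $z_c(m)>m^{-3/2}$. The scheme of Lemma~\ref{ex1} has
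\[
sz^8\sqrt N=\sqrt2\,(1-m^{-2})(mz)^8\ge(9/8)^{1/2}(mz)^8 .
\]
By \eqref{Ns}, the scheme of Lemma~\ref{ex2} has
$sz\sqrt N\ge zm^{3/2}e^{-5\sqrt{\log m\log\log m}}$. The remaining assertions
follow from Lemma~\ref{slow}.
\end{proof}

For large $m$ we can also locate the worst rate of convergence above the
critical value.

\begin{thm}\label{rate}
Let $0<\beta<1/2$ and $z=m^{-1-\beta}$.
\begin{itemize}
\item[(i)] For every $m\ge2$ there is $C=C(m,\beta)$ such that, for every law
and every $n$, $\E\max_y|g_n(y)-g(y)|\le Cn^{-\beta}$.
\item[(ii)] If $\beta<\alpha<1/2$ and $m\ge m_0(\alpha,\beta)$, there is a law
for which $n^\alpha\max_y|g_n(y)-g(y)|\to\infty$ almost surely.
\end{itemize}
\end{thm}

\begin{proof}
Let $y^k$ be the part of $y$ in $\{|v|<k\}$. There are at most $2^{m^k}$ trees of
this form, $y^0=\zero$, $d_z(y^k,y^{k+1})\le\theta^k$ and
$d_z(y,y^K)\le D\theta^K$. Expand $g_n-g$ along $y^0,\dots,y^K,y$. Hoeffding's
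inequality and a union bound at each of the first $K$ steps give
\[
\E\max_y|g_n(y)-g(y)|\le\frac{C'}{\sqrt n}\sum_{k=0}^K(\theta\sqrt m)^k
+2D\theta^K,
\]
with $C'=C'(m,\beta)$. Here $\theta=m^{-\beta}$, and choosing
$m^K\le n<m^{K+1}$ proves (i). For (ii), \eqref{Ns} gives
$\alpha(z)\le\beta+o(1)$ as $m\to\infty$, so Lemma~\ref{slow} applies.
\end{proof}

\section{Statistical applications}
\label{s7}

To test that a sample has law $\nu_0$, with mean distance $g_0$, Balding et al.\
use the statistic
\begin{equation}\label{ks}
\sqrt n\,\max_{y\in\TT}|g_n(y)-g_0(y)| .
\end{equation}
A large $z$ gives more weight to late generations, and for ordered trees any
$z<1/m$ may be used. For unordered trees the choice requires more care.

If $z<z_c(m)$, then under any null law \eqref{ks} converges in distribution to
$\max_y|W(y)|$. Gin\'e and Zinn (1990) show that, for a bounded and suitably
measurable class whose empirical process converges, the bootstrap process
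converges to the same limit, conditionally on almost every sample. So in this
range the null distribution can be estimated by resampling. By \eqref{transfer},
the invariance principle also holds for $\Delta_z$ when $z<z_c(m)$, for any
finite table of costs. This covers trees whose vertices carry finitely many
types.

In the ranges at the end of Theorem~\ref{main}, there is a null law under which
\eqref{ks} tends to infinity almost surely. With any fixed critical value, the
test then rejects the true hypothesis for all large $n$. When $m$ is large this
already happens for $z=m^{-1.49}$, which is far below $1/m$.

\section{Final remarks}

We do not know $z_c(m)$ for any $m$. The gain over $m^{-3/2}$ in
Theorem~\ref{clt} is very small, and we have not optimized it or the constant in
\eqref{b1}. It is also open whether $m^{3/2}z_c(m)$ is bounded. The proof of
Lemma~\ref{ex2} uses only that each letter of the message is a linear function
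of each of many disjoint sets of letters of the codeword. Better codes with this
property would improve \eqref{b2}.

Our negative results concern the worst law. They do not tell whether the
invariance principle can fail for an unordered Galton--Watson tree. In our
examples all the vertices of a generation cooperate to ask for one bit, and
independent reproduction may prevent this.

\end{document}
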